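# Byzantine-Resilient Secure Aggregation without Range Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several protocols for secure federated learning remove outliers using pairwise distances computed modulo a prime $p$, which is assumed large enough to prevent wrap-around. A Byzantine user may share any vector over the field, so no choice of $p$ enforces this assumption. The known remedy is a range proof for every update. This paper determines when the distances alone suffice. We show that if the honest users add a small secret dither, then with high probability all vectors that survive a distance test are rational points with one small common denominator, and their distances modulo $p$ are true Euclidean distances. Decoding the aggregate as a vector of fractions then gives order-optimal resilience against any Byzantine minority, with no additional messages. We also determine the field size required. Consider $N$ users, a Byzantine fraction bounded away from $1/2$, honest quantized updates of diameter at most $\Delta$, and a dither amplitude $r$ above a constant. In high dimension, the smallest sufficient field has size $\Theta(\Delta^4/(Nr^2))$. Below this threshold, and over every prime field if there is no dither, a single Byzantine user defeats every selection rule and every decoder.

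## I. Introduction

Federated learning trains a model on data that remain on the users' devices [1]. In each iteration, the users compute local updates and a server combines them. The individual updates should stay hidden from the server [2], and the result should be accurate even if some users are Byzantine [3].

The BREA framework of So, Güler and Avestimehr [4] addresses both requirements. Users quantize their updates and secret share them over a prime field $\mathbb F_p$. The server learns the pairwise squared distances, selects users whose updates are close together, and obtains their sum. The analysis treats the residues seen by the server as Euclidean distances. For honest updates of diameter $\Delta$, this is justified once $p$ exceeds a constant multiple of $\Delta^2$.

A Byzantine user, however, need not quantize anything. A sum of squares can be small modulo $p$ while its terms are enormous, and we will see that enlarging the field can make the damage worse. Other systems prevent this by having each user prove that its vector is short, which requires a separate protocol. Since the server of BREA already holds $\binom N2$ quadratic measurements of the shared vectors, we ask the following question: *"When do pairwise distances modulo $p$ certify that they are Euclidean distances?"*

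We answer it with a framework for dithered, rationally decoded aggregation (DIRA). Each honest user adds a secret integer from $\{-r,\dots,r\}$ to every coordinate. The distance from a Byzantine vector to an honest one then contains a random linear measurement that the adversary cannot predict. In this way, the privacy of the honest users becomes the source of robustness. The measurements do not force a Byzantine vector to be a short integer vector. They do force it to be a short rational vector, and the server can decode such vectors correctly.

Our analysis gives two selection rules for $N$ users of whom $A<N/2$ are Byzantine. Both have a robustness coefficient within a factor of 6 of the best possible for real vectors sent in the clear. When $A/N$ is bounded away from $1/2$, a constant amplitude $r$ gives failure probability $2^{-N}$. The first rule runs in polynomial time and needs a field of size $O(\Delta^4/r^2)$. The second needs only $O(\Delta^2+\Delta^4/(Nr^2))$.

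We then prove a matching converse. If $Nr^2p\le10^{-6}\Delta^4$ and the dimension $d$ is large, one Byzantine user can cause an error of $\Delta\sqrt d/\mathrm{poly}(N,\log\Delta)$, whatever the server does. The dither alone contributes order $r\sqrt d$ to the diameter. Hence the field must exceed the size $\Delta^2$ needed by the honest users by a factor of order at least $d/N$.

The results have two limitations. The second rule uses exhaustive search, and the efficient rule costs about $\log_2N$ more bits per field element. Also, the converse needs $d$ to be a large polynomial in $N\log\Delta$, so it is an asymptotic statement. The resilience guarantees hold in every dimension, with explicit constants.

## II. Related Work

Secure computation of distances over a finite field, as in BREA [4], underlies several later protocols. ByzSecAgg [5] lowers the communication load through ramp sharing. Egger and Bitar [6] add nearest neighbor mixing and information-theoretic privacy, and choose the field size from the range of correctly quantized updates. FORTA [7] avoids finite fields by using analog secret sharing. We are not aware of an earlier result that establishes resilience against arbitrary field vectors from the distances alone, or that bounds the field size this requires.

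Work on input validation treats wrap-around directly. Prio [8] can enforce ranges through bit decompositions. PINE [9] detects wrap-around by random inner products. It works over a field of size proportional to the squared norm bound, and each user sends a proof of $\tilde O(\sqrt d)$ field elements. Armadillo [10] uses proofs based on random projections in a single-server system. Related modular Johnson–Lindenstrauss lemmas appear in [11]. In our setting there is no proof and no challenge.

The closest earlier ideas come from relaxed range proofs. Couteau et al. [12] interpret a committed residue as a fraction with small numerator and denominator. The batch shortness test of Sharp [13] shows that a vector whose random linear combinations are often short consists of short fractions with a common denominator. Rational decoding, and the single-vector form of our Lemma 1, are essentially due to these works. We need a denominator common to a whole coalition, a dimension-free Euclidean bound, and a way to combine the measurements of many users. The converse appears to have no counterpart in this literature.

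Over the reals, we use the robustness criterion of Allouah et al. [14]. Our selection rules adapt Krum [3], nearest neighbor mixing [14] and exhaustive subset selection [15]. Discarding a matching of conflicting pairs is a standard device in secure computation [16].

The rest of the paper is organized as follows. Section III gives the background, and Section IV states the problem. Section V presents the framework, Section VI contains the analysis and the converse, and Section VII concludes. Vectors are bold, and $[N]=\{1,\dots,N\}$. The symbol $\equiv$ denotes congruence modulo $p$, extended to fractions whose denominators are coprime to $p$. We write $\mathrm{TV}$ for the total variation distance between the laws of two random variables.

## III. Background

In BREA, user $i$ scales its update $\mathbf w_i\in\mathbb R^d$ by an integer $q$ and rounds it stochastically to $\mathbf a_i\in\mathbb Z^d$. Verifiable secret sharing binds every user, honest or not, to a vector $\mathbf z_i\in\mathbb F_p^d$. From computations on the shares, the server recovers

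$$D_{ij}=\sum_{\ell=1}^d(z_{i\ell}-z_{j\ell})^2 \bmod p\ \in\{0,\dots,p-1\}.\tag{1}$$

It selects a set $\mathcal S$ by multi-Krum and recovers $\sum_{i\in\mathcal S}\mathbf z_i$. Each coordinate of this sum is read as a signed integer of magnitude at most about $p/2$.

**Example 1.** Let $p$ be odd and $\mathbf e=(\frac12,\frac12,\frac12,\frac12,0,\dots,0)$. A single Byzantine user $j$ computes an honest update $\mathbf a_j$ and shares $\mathbf z_j\equiv\mathbf a_j+\mathbf e$. For every $\mathbf v\in\mathbb Z^d$, the number
$$\|\mathbf v+\mathbf e\|^2=\|\mathbf v\|^2+v_1+v_2+v_3+v_4+1$$
is an integer. For large $p$, the server therefore sees exactly the squared distances of the real point $\mathbf a_j+\mathbf e$, which lies at distance 1 from an honest update. If this point is selected, then four coordinates of the sum are decoded as approximately $\pm p/2$, because $\frac12\equiv\frac{p+1}2$.

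The example does not contradict the analysis of [4], which assumes that no wrap-around occurs. It shows that a large field does not secure that assumption.

## IV. Problem Formulation

We consider one iteration. Let $\mathcal H$ be a set of $N-A$ honest users, and call the other $A$ users Byzantine. Put $s=N-2A$, and assume $s\ge1$. An honest user shares the reduction modulo $p$ of

$$\mathbf x_i=\mathbf a_i+\mathbf u_i,\tag{2}$$

where the dithers $\mathbf u_i$ are independent and uniform on $\{-r,\dots,r\}^d$. Put $M=2r+1$. BREA corresponds to $r=0$. The model has three parts.

- *Honest updates.* A public integer $\Delta\ge\max\{N,2M\sqrt d\}$ is given. The rounded updates are arbitrary subject to
$$\|\mathbf a_i-\mathbf a_{i'}\|\le\Delta/2,\qquad\|\mathbf a_i\|_\infty\le\Delta/2\qquad(i,i'\in\mathcal H).\tag{3}$$
Since $\|\mathbf u_i\|\le\Delta/4$, the vectors $\mathbf x_i$ have diameter at most $\Delta$.

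- *Byzantine users.* Their vectors are arbitrary elements of $\mathbb F_p^d$. They may depend on all honest data and all $\mathbf a_i$, but not on the honest dithers.

- *Server.* A *scheme* consists of a selection rule and a decoder, both possibly randomized. The rule maps $D=(D_{ij})$ to a nonempty set $\mathcal S$. The decoder maps $D$, $\mathcal S$ and $\sum_{i\in\mathcal S}\mathbf z_i$ to an estimate $\hat{\mathbf x}\in\mathbb R^d$.

We take the secure computation of $D$ and of the sum as given. That layer has its own conditions on collusions and dropouts [4]–[6]. Our assumption on the Byzantine users holds when their joint view of the sharing phase is independent of the honest secrets, as in Pedersen's scheme [17] with privacy threshold at least $A$. The deterministic coordinatewise commitments of [4] must be replaced by hiding ones, since a small coordinate can be recovered from them by search.

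**Definition 1** (after [14]). Let $\bar{\mathbf x}_{\mathcal H}$ be the mean of the honest vectors and $\sigma_{\mathcal H}^2=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\|\mathbf x_i-\bar{\mathbf x}_{\mathcal H}\|^2$. A scheme is *$(A,\kappa,\delta)$-resilient* if, for every $\mathcal H$, all updates satisfying (3), and all Byzantine vectors,
$$\mathbb P\big[\|\hat{\mathbf x}-\bar{\mathbf x}_{\mathcal H}\|^2>\kappa\sigma_{\mathcal H}^2\big]\le\delta .$$

For comparison, an aggregation rule that receives real vectors in the clear cannot guarantee a coefficient $\kappa$ below $A/s$ [14].

## V. The DIRA Framework

The framework has an integer parameter $K\ge12$, which bounds the denominators.

### A. Dithered Quantization

Users quantize as in (2) with $r\ge K$. The dither is unbiased and has variance $r(r+1)/3$ per coordinate. Replacing $q$ by $Mq$ keeps the total quantization variance per real coordinate within the bound $1/(4q^2)$ of [4].

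### B. User Selection at the Server

Call two users *adjacent* if $D_{ij}\le\Delta^2$. A *clique* is a set of pairwise adjacent users. A clique is *Euclidean* if its values $D_{ij}$ are the squared distances of some points in a real Euclidean space. This is a positive semidefiniteness condition on $D$. If $p>\Delta^2$, then $\mathcal H$ is a Euclidean clique. The server uses one of two rules.

*Rule I.* While two nonadjacent users remain, discard both. Let $\mu$ be the number of discarded pairs, $\mathcal C$ the remaining clique, and $m=N-A-\mu$. Choose $c\in\mathcal C$ and $\mathcal S\subseteq\mathcal C$ with $|\mathcal S|=m$ to minimize $\sum_{i\in\mathcal S}D_{ci}$.

*Rule II.* Choose a Euclidean clique $\mathcal S$ of size $N-A$ that minimizes $\sum_{i,j\in\mathcal S}D_{ij}$, and put $\mathcal C=\mathcal S$.

### C. Rational Decoding of the Aggregate

For each coordinate of $\sum_{i\in\mathcal S}\mathbf z_i$, the server finds a congruent fraction with denominator at most $2K$ and absolute value at most $2N\Delta$. It uses zero if there is none. Dividing the resulting vector by $|\mathcal S|$ gives $\hat{\mathbf x}$, and the model is updated with $\hat{\mathbf x}/q$.

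## VI. Theoretical Analysis

### A. Resilience of DIRA

Throughout this subsection we assume

$$r\ge K\ge12,\qquad p\ge100K^4\Delta^2.\tag{4}$$

Fix the updates $\mathbf a_i$ and the Byzantine vectors, so that only the dithers are random. Subtracting one honest $\mathbf a_i$ from all vectors leaves $D$ unchanged. We may therefore assume, until the decoding step, that $\|\mathbf x_i\|\le\Delta$ for all $i\in\mathcal H$.

**Definition 2.** A *lift* of user $j$ is a vector $\mathbf y_j\in\frac1{2k}\mathbb Z^d$, for some $k\in[K]$, with $\mathbf y_j\equiv\mathbf z_j$ and $\|\mathbf y_j\|_\infty\le\Delta^2$. It is *short* if $\|\mathbf y_j\|<\sqrt p/(4K)$, and *long* otherwise. A set of users is *faithful* if its members have short lifts with a common $k$.

A lift is unique if it exists. Indeed, for lifts $\mathbf y,\mathbf y'$ with parameters $k,k'$, the entries of $2kk'(\mathbf y-\mathbf y')$ are multiples of $p$ of magnitude at most $4K^2\Delta^2<p$. An honest user has the short integer lift $\mathbf x_i$. Whether a set is faithful thus depends only on its Byzantine members, and not on the dithers.

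Our first lemma produces a common denominator for a coalition of any size.

**Lemma 1.** *Let $\mathcal B$ be a set of Byzantine users. If some honest user is adjacent to all of $\mathcal B$ with probability greater than $3/K$, then the members of $\mathcal B$ have lifts with a common $k\in[K]$.*

*Proof.* The vector of this honest user $i$ is uniform on a box with $M$ points per side. Let $\mathcal E$ be the set of its values $\mathbf x$ for which all the adjacencies hold. We have $\langle2\mathbf z_j,\mathbf x\rangle\equiv\langle\mathbf z_j,\mathbf z_j\rangle+\|\mathbf x\|^2-D_{ij}$. Hence, for $\mathbf x,\mathbf x'\in\mathcal E$ and $j\in\mathcal B$,

$$\langle2\mathbf z_j,\mathbf x-\mathbf x'\rangle\ \text{ is congruent to an integer in }[-2\Delta^2,2\Delta^2].\tag{5}$$

Split each side of the box into intervals of between $2K$ and $4K$ points. In one of the resulting sub-boxes, $\mathcal E$ has density greater than $3/K$. We restrict $\mathcal E$ to that sub-box.

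(One coordinate) Fix $\ell\in[d]$. On some line in direction $\ell$, the density of $\mathcal E$ exceeds $3/K$. By the pigeonhole principle, two points of $\mathcal E$ on this line are at a distance $g$ with $1\le g<K$. By (5), for every $j\in\mathcal B$ there is $\beta_{j\ell}\in\frac1g\mathbb Z$ with $\beta_{j\ell}\equiv2z_{j\ell}$ and $|\beta_{j\ell}|\le2\Delta^2$. Let $k_\ell\le K$ be the least common denominator of $\{\beta_{j\ell}\}_{j\in\mathcal B}$. It suffices to show that $\mathrm{lcm}(k_1,\dots,k_d)\le K$, for then $\mathbf y_j=\boldsymbol\beta_j/2$ are the required lifts.

(All coordinates) Suppose otherwise. Reorder the coordinates so that $L_t=\mathrm{lcm}(k_1,\dots,k_t)$ satisfies
$$1=L_0<L_1<\dots<L_{h-1}\le K<L_h\le K^2$$
for some $h\le K$, and put $n_t=L_t/L_{t-1}$.

Let distinct $\mathbf x,\mathbf x'\in\mathcal E$ agree outside the first $h$ coordinates, and put $\mathbf v=\mathbf x-\mathbf x'$. The fraction $\langle\boldsymbol\beta_j,\mathbf v\rangle$ has denominator at most $K^2$ and magnitude at most $8K^2\Delta^2$. Since $K^2(8K^2+2)\Delta^2<p$, it equals the integer in (5). Let $t$ be the last index with $v_t\ne0$. Multiplying by $L_{t-1}$ shows that $L_{t-1}v_t\beta_{jt}\in\mathbb Z$ for all $j\in\mathcal B$. Thus $k_t$ divides $L_{t-1}v_t$, and so $n_t$ divides $v_t$.

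Consequently, for each $t\le h$, the coordinates after $t$ of a point of $\mathcal E$ determine its coordinate $t$ modulo $n_t$. The density of $\mathcal E$ is therefore at most
$$\prod_{t=1}^h\frac1{n_t}\Big(1+\frac{n_t-1}{2K}\Big)\le\frac1{L_h}\exp\Big(\frac{L_{h-1}+n_h}{2K}\Big)\le\frac eK,$$
where we used $\sum_{t<h}(n_t-1)\le L_{h-1}$ and $n_h\le K$. This contradicts the density bound $3/K$. ∎

To exclude long lifts, we need a small-ball estimate. It relies on Ball's theorem that every hyperplane section of a unit cube has volume at most $\sqrt2$ [18].

**Lemma 2.** *Let $\boldsymbol\theta\in\mathbb R^d$ satisfy $\|\boldsymbol\theta\|\ge\sqrt p/(4K)$ and $\|\boldsymbol\theta\|_\infty\le3\Delta^2$. Let $P\ge p/K$, and let $I$ be an interval of length $w\le\min\{6\Delta^2,\ r\sqrt p/(5K^2)\}$. Then, for $i\in\mathcal H$,*
$$\mathbb P\big[\langle\boldsymbol\theta,\mathbf x_i\rangle\in I+P\mathbb Z\big]\le3/K.$$

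*Proof.* Choose a set $\mathcal J$ of coordinates such that $\lambda=\|\boldsymbol\theta_{\mathcal J}\|$ lies between $\sqrt p/(4K)$ and $\sqrt p/(4K)+3\Delta^2$. Condition on the dither outside $\mathcal J$.

Let $\boldsymbol\xi$ be independent and uniform on $[-\frac12,\frac12]^{\mathcal J}$. Then $\mathbf x_{i,\mathcal J}+\boldsymbol\xi$ is uniform on a cube of side $M$. Its inner product with $\boldsymbol\theta_{\mathcal J}$ has a log-concave, hence unimodal, density $f$, and $f\le\sqrt2/(M\lambda)$ by Ball's theorem. Unimodality gives $\sum_{n\in\mathbb Z}f(y+nP)\le\sup f+1/P$ for every $y$.

By Chebyshev's inequality, $|\langle\boldsymbol\theta_{\mathcal J},\boldsymbol\xi\rangle|\le\lambda/2$ with probability at least $2/3$. Widening $I$ by $\lambda/2$ on each side, we bound the probability in the lemma by
$$\frac32(w+\lambda)\Big(\frac{\sqrt2}{M\lambda}+\frac1P\Big)=\frac3{\sqrt2M}+\frac{3w}{\sqrt2M\lambda}+\frac{3(w+\lambda)}{2P}.$$
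By $M\ge2r\ge2K$, the bounds on $w$, and (4), the three terms are at most $1.07/K$, $0.85/K$ and $0.2/K$. ∎

The second part of the next lemma saves a factor of order $N$ in the field size. In a Euclidean clique, at least half of the distances from a user can be predicted from the preceding ones to within $O(\Delta^2/\sqrt s)$.

**Lemma 3.** *Suppose that user $j$ has a long lift.*

*(a) If $p\ge100K^4\Delta^4/r^2$, each honest user is adjacent to $j$ with probability at most $3/K$.*

*(b) If $s\ge2$ and $p\ge1600K^4\Delta^4/(sr^2)$, any fixed $s$ honest users form a Euclidean clique with $j$ with probability at most $(12/K)^{(s-1)/2}$.*

*Proof.* Let $\mathbf y_j\in\frac1{2k}\mathbb Z^d$, put $P=p/k$, and fix an integer $c\equiv\langle\mathbf z_j,\mathbf z_j\rangle$. Multiplying (1) by $k$ shows that

$$D_{ij}\in c+\|\mathbf x_i\|^2-\langle2\mathbf y_j,\mathbf x_i\rangle+P\mathbb Z\qquad(i\in\mathcal H).\tag{6}$$

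Part (a) follows from Lemma 2 with $\boldsymbol\theta=2\mathbf y_j$ and $w=2\Delta^2$.

For (b), label the honest users $0,\dots,s-1$. Let $\mathcal E_t$ be the event that $\{j,0,\dots,t\}$ is a Euclidean clique. On $\mathcal E_t$, there are a unique point $\boldsymbol\pi_t$ in the affine hull of $\mathbf x_0,\dots,\mathbf x_t$ and a unique $\rho_t\ge0$ with
$$D_{ij}=\|\boldsymbol\pi_t-\mathbf x_i\|^2+\rho_t\qquad(0\le i\le t).$$
For existence, note that in any realization of the clique the honest points are congruent to $\mathbf x_0,\dots,\mathbf x_t$, and project the point of $j$ onto their affine hull. For uniqueness, note that the differences $D_{ij}-D_{0j}$ determine all $\langle\boldsymbol\pi_t,\mathbf x_i-\mathbf x_0\rangle$. In particular, $\boldsymbol\pi_t$ and $\rho_t$ are functions of $\mathbf x_0,\dots,\mathbf x_t$, and $\|\boldsymbol\pi_t\|\le2\Delta$.

On $\mathcal E_t$, the increment $\boldsymbol\delta_t=\boldsymbol\pi_t-\boldsymbol\pi_{t-1}$ is orthogonal to the preceding affine hull, and $\rho_{t-1}=\rho_t+\|\boldsymbol\delta_t\|^2$. Therefore

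$$D_{tj}-\|\boldsymbol\pi_{t-1}-\mathbf x_t\|^2-\rho_{t-1}=2\langle\boldsymbol\delta_t,\mathbf x_0-\mathbf x_t\rangle.\tag{7}$$

Let $\mathcal G_t$ be the event that $\mathcal E_{t-1}$ holds and the left side of (7) has magnitude at most $4\Delta^2/\sqrt s$. On $\mathcal E_{s-1}$ we have $\sum_t\|\boldsymbol\delta_t\|^2\le\rho_0\le\Delta^2$. At least $(s-1)/2$ indices then satisfy $\|\boldsymbol\delta_t\|^2\le2\Delta^2/(s-1)\le4\Delta^2/s$, and $\mathcal G_t$ holds for each of them.

Now condition on $\mathbf x_0,\dots,\mathbf x_{t-1}$. By (6), the event $\mathcal G_t$ confines $\langle2\mathbf y_j-2\boldsymbol\pi_{t-1},\mathbf x_t\rangle$ to $I+P\mathbb Z$, for a fixed interval $I$ of length $8\Delta^2/\sqrt s$. The vector $2\mathbf y_j-2\boldsymbol\pi_{t-1}$ has norm at least $\sqrt p/(2K)-4\Delta\ge\sqrt p/(4K)$, and its entries have magnitude at most $2\Delta^2+4\Delta\le3\Delta^2$. By Lemma 2, the conditional probability of $\mathcal G_t$ is at most $3/K$. A union bound over the sets of indices gives $\mathbb P[\mathcal E_{s-1}]\le2^{s-1}(3/K)^{(s-1)/2}$. ∎

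We now state our first main result.

**Theorem 1.** *Let $s=N-2A\ge1$ and $r\ge K\ge12$.*

1. *If $p\ge100K^4\Delta^4/r^2$, then DIRA with Rule I is $(A,\,6A/s,\,\delta)$-resilient, where $\delta=\big(45N^2/(s^2K)\big)^s$.*
2. *If $s\ge2$ and $p\ge100K^4\max\{\Delta^2,\,16\Delta^4/(sr^2)\}$, then DIRA with Rule II is $(A,\,4A/s,\,\delta)$-resilient, where $\delta=2^N(12/K)^{(s-1)/2}$.*

*In both cases, with probability at least $1-\delta$, there are real vectors $\{\mathbf y_i\}_{i\in\mathcal C}$, equal to $\mathbf x_i$ for honest users, such that $D_{ij}=\|\mathbf y_i-\mathbf y_j\|^2$ on $\mathcal C$ and $\hat{\mathbf x}$ is their exact mean over $\mathcal S$.*

**Remark 1.** The last statement holds for any nonempty $\mathcal S\subseteq\mathcal C$. Any other distance-based selection rule, including multi-Krum, can thus be run on $\mathcal C$ and behaves as it would over the reals.

*Proof.* In both cases (4) holds.

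(Faithfulness under Rule I) Each discarded pair contains a Byzantine user. If $\mathcal C$ has $b$ Byzantine members, then $b\le A-\mu$, and $\mathcal C$ has at least $m\ge b+s$ honest members. Fix a set $\mathcal B$ of Byzantine users that is not faithful. By Lemmas 1 and 3(a), each honest user is adjacent to all of $\mathcal B$ with probability at most $3/K$, independently of the others. Hence

$$\mathbb P[\mathcal C\text{ is not faithful}]\le\sum_{b=1}^A\binom Ab\binom{N-A}{b+s}\Big(\frac3K\Big)^{b+s}.\tag{8}$$

The product of the binomial coefficients is at most $\binom N{2b+s}\le(eN/s)^{2(b+s)}$. We may assume $\delta<1$, so that $\gamma=3e^2N^2/(s^2K)<1/2$. Then (8) is at most $\sum_{b\ge1}\gamma^{b+s}\le\gamma^s\le\delta$.

(Faithfulness under Rule II) A set of size $N-A$ contains at least $s$ honest users. If it is not faithful, then by Lemmas 1 and 3(b) it is a Euclidean clique with probability at most
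$$\max\{(3/K)^s,\ (12/K)^{(s-1)/2}\}=(12/K)^{(s-1)/2}.$$
There are at most $2^N$ such sets.

(Decoding) Assume that $\mathcal C$ is faithful, with parameter $k$. For $i,j\in\mathcal C$, the integers $4k^2\|\mathbf y_i-\mathbf y_j\|^2$ and $4k^2D_{ij}$ are congruent and lie in $[0,p)$. Hence $D_{ij}=\|\mathbf y_i-\mathbf y_j\|^2$.

Now undo the translation made at the start of this subsection. Each $\mathbf y_j$ is within $\Delta$ of an honest vector, so $\|\mathbf y_j\|_\infty\le2\Delta$. Each coordinate of $\sum_{j\in\mathcal S}\mathbf y_j$ is therefore a fraction of the kind sought in Section V-C. Two congruent fractions of this kind are equal, because $16K^2N\Delta<p$. Thus $\hat{\mathbf x}$ is the mean of the lifts over $\mathcal S$.

(Accuracy) For a set $\mathcal U$ of users with lifts, let $\bar{\mathbf y}_{\mathcal U}$ and $\sigma^2_{\mathcal U}$ be their mean and variance. Decomposing the variance into parts within and between groups gives

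$$\|\bar{\mathbf y}_{\mathcal I}-\bar{\mathbf y}_{\mathcal U}\|^2\le\frac{|\mathcal U|-|\mathcal I|}{|\mathcal I|}\,\sigma_{\mathcal U}^2\qquad(\emptyset\ne\mathcal I\subseteq\mathcal U).\tag{9}$$

Take $\mathcal I=\mathcal S\cap\mathcal H$, which has at least $s$ members under either rule. By (9), $\|\bar{\mathbf y}_{\mathcal I}-\bar{\mathbf x}_{\mathcal H}\|^2\le(A/s)\sigma_{\mathcal H}^2$.

Under Rule II we have $\sigma_{\mathcal S}\le\sigma_{\mathcal H}$. The same bound then holds for $\|\bar{\mathbf y}_{\mathcal I}-\bar{\mathbf y}_{\mathcal S}\|^2$, and the triangle inequality gives $\kappa=4A/s$.

Under Rule I, choose $\mathcal H'\subseteq\mathcal H\cap\mathcal C$ of size $m$. Averaging the objective of the set $\mathcal H'$ over the centers $c\in\mathcal H'$ gives
$$m\sigma_{\mathcal S}^2\le2m\sigma_{\mathcal H'}^2\le2(N-A)\sigma_{\mathcal H}^2.$$
Since $(m-s)/m\le A/(N-A)$, inequality (9) yields $\|\bar{\mathbf y}_{\mathcal I}-\bar{\mathbf y}_{\mathcal S}\|^2\le(2A/s)\sigma_{\mathcal H}^2$. The claim follows from $(1+\sqrt2)^2<6$. ∎

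### B. A Lower Bound on the Field Size

A vector whose squared norm wraps around once has length about $\sqrt p$. The dither makes its distances to the honest users fluctuate by about $r\sqrt p$. We will choose honest updates whose mutual distances fluctuate in the same way, which is possible when $r\sqrt{Np}$ is a small multiple of $\Delta^2$. The next lemma hides the remaining differences.

For $\mathbf v\in\mathbb Z^N$, let $F(\mathbf v)=((v_i-v_k)^2)_{i<k}$. Call an integer array $E=(E_{ik})_{i<k}$ *consistent* if there are integers $e_1,\dots,e_N$ such that every $E_{ik}-e_i-e_k$ is even. Consistent arrays form a group, which contains the squared distance array of any $N$ integer vectors.

**Lemma 4.** *Let $B\ge\max\{16,r\}$ be an integer. Let $\mathbf X_1,\dots,\mathbf X_n\in\mathbb Z^N$ have independent entries, each the sum of a uniform element of $\{0,\dots,2B-1\}$ and an independent dither value. Put $Z=\sum_\ell F(\mathbf X_\ell)$. For every consistent $E$ with $\max|E_{ik}|\le B^2$,*
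$$\mathrm{TV}(Z+E,Z)\le8N^3\sqrt{\ln(16nB^2)/n}.$$

*Proof.* The entries of $Z$ lie in $[0,16nB^2)$. By independence and symmetry,
$$n\,I(\mathbf X_1;Z)\le H(Z)\le\tfrac12N^2\ln(16nB^2).$$
Put $Z'=Z-F(\mathbf X_1)$ and $\epsilon(\mathbf v)=\mathrm{TV}(Z'+F(\mathbf v),Z)$. The inequalities of Pinsker and Jensen give
$$\mathbb E\,\epsilon(\mathbf X_1)\le\epsilon_0:=\tfrac N2\sqrt{\ln(16nB^2)/n}.$$
The function $\nu(E)=\mathrm{TV}(Z'+E,Z')$ is even and subadditive, and it bounds $\mathrm{TV}(Z+E,Z)$ from above. It also satisfies $\nu(F(\mathbf v)-F(\mathbf v'))\le\epsilon(\mathbf v)+\epsilon(\mathbf v')$.

(Even shifts) Let $\mathbf 1_i$ be the $i$-th unit vector. For integers $0\le\alpha,\beta\le B$ and every $\mathbf v$, the array
$$F(\mathbf v+\alpha\mathbf 1_i+\beta\mathbf 1_k)-F(\mathbf v+\alpha\mathbf 1_i)-F(\mathbf v+\beta\mathbf 1_k)+F(\mathbf v)$$
equals $-2\alpha\beta$ at $(i,k)$ and vanishes elsewhere. Draw $\mathbf v$ as $\mathbf X_1$, conditioned on the first summands of entries $i$ and $k$ being less than $B$. Each of the four arguments then has a mass function at most four times that of $\mathbf X_1$. Taking expectations shows that this array has $\nu\le16\epsilon_0$.

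Every even integer of magnitude at most $2B^2$ has the form $\pm(2B\alpha+2\beta)$ with $0\le\alpha,\beta\le B$. A shift of one entry by such an integer therefore has $\nu\le32\epsilon_0$.

(Parities) The same averaging gives, for each $i$, a value $\mathbf v$ for which $F(\mathbf v+\mathbf 1_i)-F(\mathbf v)$ has $\nu\le4\epsilon_0$. This array has odd entries of magnitude at most $8B$ on the pairs containing $i$, and vanishes elsewhere. Subtracting at most $N$ such arrays from $E$ leaves even entries of magnitude at most $B^2+16B\le2B^2$. Hence $\nu(E)\le4N\epsilon_0+32\binom N2\epsilon_0\le16N^2\epsilon_0$. ∎

**Theorem 2.** *Let $N\ge2$, $r\ge0$ and $\Lambda=\lceil1000N\ln\Delta\rceil$. Suppose that $d\ge\Lambda^{24}$ and*
$$Nr^2p\le10^{-6}\Delta^4.\tag{10}$$
*Consider any scheme that always selects at least $m\ge1$ users. Then there are a user $j$, a vector $\mathbf z_j$, and updates satisfying (3) for the other $N-1$ users, all honest, with the following property. With probability at least $m/(2N)$, the estimate $\hat{\mathbf x}$ is at distance at least $\Delta\sqrt d/\Lambda^{12}$ from the convex hull of the honest vectors.*

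**Remark 2.** The constant estimate $\hat{\mathbf x}=\mathbf 0$ has error at most $\Delta\sqrt d$, so the attack removes nearly all the benefit of aggregation. For $r=0$, condition (10) holds for every prime. Stochastic rounding does not help, because it leaves updates on the quantization grid unchanged.

*Proof.* Put
$$n=\Lambda^8,\quad B=\Big\lfloor\frac\Delta{8\Lambda^4}\Big\rfloor,\quad\rho=\Big\lfloor\frac{\Delta^2}{32}\Big\rfloor,\quad\eta=\Big\lfloor\frac\Delta{\Lambda^{11}}\Big\rfloor,\quad Y=\Lambda\eta .$$
Since $\Delta\ge2M\Lambda^{12}$, we have $B\ge\max\{16,r\}$, $B^2\ge\Delta^2/(256\Lambda^8)$ and $\eta\ge\Delta/(2\Lambda^{11})$. Divide the coordinates into four blocks:

- a *signal* block of size $d'=d-n-N-4\ge d/2$;
- a *wrap* block of size 4;
- a *decoy* block of size $N$;
- a *mask* block of size $n$.

(The attack) For each $j\in[N]$ we define a random experiment. Draw dithers $\mathbf u_1,\dots,\mathbf u_N$, including one for user $j$. Independently draw uniform vectors
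$$\boldsymbol\tau\in\{\pm\eta\}^{d'},\qquad\mathbf b\in\{-Y,\dots,Y\}^{d'},\qquad\mathbf c_1,\dots,\mathbf c_N\in\{0,\dots,2B-1\}^n.$$
By Lagrange's four-square theorem, we can choose $\mathbf h\in\mathbb Z^4$, as a function of $\|\mathbf b\|^2$ alone, with $\|\mathbf h\|^2<p$ and $\|\mathbf h\|^2+\|\mathbf b\|^2\equiv0$.

Assign a vector $\mathbf v_{ik}\in\{-r,\dots,r\}^4$ to each unordered pair of users. For a pair $\{i,j\}$ it is the wrap block of $\mathbf u_i$, and for every other pair it is a fresh uniform vector. Let $\Gamma$ be the symmetric matrix with zero diagonal and $\Gamma_{ik}=\langle\mathbf h,\mathbf v_{ik}\rangle$. Let $\Gamma'$ be $\Gamma$ with row and column $j$ set to zero. If $\|\Gamma'\|_{\rm op}\le\rho$, let $\mathbf g_1,\dots,\mathbf g_N$ be the columns of $(\rho I+\Gamma')^{1/2}$, so that
$$\|\mathbf g_i-\mathbf g_k\|^2=2\rho-2\Gamma'_{ik}\le\Delta^2/8.\tag{11}$$
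Otherwise put $\mathbf g_i=\mathbf 0$ for all $i$. Block by block, define
$$\mathbf a_i=(\boldsymbol\tau,\ \mathbf 0,\ \mathrm{round}(\mathbf g_i),\ \mathbf c_i),\qquad\mathbf x_i=\mathbf a_i+\mathbf u_i .$$
User $j$ takes $\mathbf x_j$, adds $\mathbf b$ to its signal block, replaces its wrap block by $\mathbf h$, and shares the result.

We have $\|\mathbf a_i-\mathbf a_k\|^2\le(\Delta/\sqrt8+\sqrt N)^2+4nB^2\le\Delta^2/4$, and all entries have magnitude at most $\Delta/2$. Thus (3) holds. Since $\Gamma'$ involves only the fresh vectors, the updates and $\mathbf z_j$ are jointly independent of the honest dithers.

(The distances do not identify $j$) Let $\tilde D_{ik}$ be the squared distance between the shared integer vectors, reduced by $\|\mathbf h\|^2+\|\mathbf b\|^2$ when $j\in\{i,k\}$. Then $\tilde D\equiv D$. Let $Z$ be the contribution of the mask block, and define $R$ and $E$ by
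$$R_{ik}=2\rho-2\Gamma_{ik}+\|\mathbf u_i^{\rm sig}-\mathbf u_k^{\rm sig}\|^2,\qquad\tilde D=R+E+Z .$$
The array $E$ is consistent, and $(R,E)$ is independent of $Z$. Moreover, the law of $R+Z$ is the same in all $N$ experiments, because in each of them the $\mathbf v_{ik}$ are independent and uniform. We show that $\max|E_{ik}|\le B^2$ with high probability.

Given $\mathbf h$, the entries $\Gamma_{ik}$ with $i<k$ are independent, centered, and bounded by $G=2r\sqrt p$. For a unit vector $\mathbf v$, Hoeffding's inequality gives $\mathbb P[|\mathbf v^\top\Gamma\mathbf v|>6G\sqrt N]\le2e^{-9N}$. The unit sphere has a $\frac14$-net of size at most $9^N$, and $\|\Gamma\|_{\rm op}$ is at most twice the maximum of $|\mathbf v^\top\Gamma\mathbf v|$ over such a net [19, Sec. 4.4]. By (10), except with probability $2e^{-6N}\le1/(8N)$,
$$\|\Gamma'\|_{\rm op}\le\|\Gamma\|_{\rm op}\le24r\sqrt{Np}\le\rho .$$

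On this event, the term $-2\Gamma_{ik}$ of $R_{ik}$ is supplied by the decoy block for honest pairs, through (11). For pairs containing $j$ it is supplied by the wrap block, since
$$\|\mathbf h-\mathbf v_{ij}\|^2-\|\mathbf h\|^2=-2\Gamma_{ij}+\|\mathbf v_{ij}\|^2.$$
The remainder $E_{ik}$ has three parts.

- The wrap block contributes at most $16r^2$.
- In the decoy block, rounding and dither move $\mathbf g_i-\mathbf g_k$ by at most $M\sqrt N$. This contributes at most $\Delta M\sqrt N+M^2N$.
- For a pair $\{i,j\}$, the signal block contributes $2\langle\mathbf b,\mathbf u_j^{\rm sig}-\mathbf u_i^{\rm sig}\rangle$. This is centered and has variance at most $8dY^2r^2\le Y^2\Delta^2/2$.

The first two parts total at most $\Delta^2/\Lambda^{11}$. By Chebyshev's inequality, the third has magnitude at most $\Lambda Y\Delta\le\Delta^2/\Lambda^9$ for all $i$, except with probability $1/\Lambda$. In that case $\max|E_{ik}|\le2\Delta^2/\Lambda^9\le B^2$.

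Since $16nB^2\le\Delta^2$, the bound in Lemma 4 is at most $1/\Lambda$. Applying the lemma conditionally on $(R,E)$ gives
$$\mathrm{TV}(\tilde D,R+Z)\le\frac1{8N}+\frac2\Lambda .$$
When the selection rule is run on $R+Z$ modulo $p$, some user $j$ is selected with probability at least $m/N$. Fix this $j$. In experiment $j$,

$$\mathbb P[j\in\mathcal S]\ge\frac mN-\frac1{8N}-\frac2\Lambda.\tag{12}$$

(The sum does not reveal $\boldsymbol\tau$) Let $\omega$ consist of $\mathcal S$, $\tilde D$, $\|\mathbf b\|^2$, and the integer sum over $\mathcal S$ of the decoy blocks. Apart from $\mathcal S$, these are at most $N^2$ integers of magnitude at most $\Delta^4$. Hence $\omega$ has at most $e^{\Lambda^2}$ possible values.

Fix a value of $\omega$ with $j\in\mathcal S$, without conditioning on it. Let $\hat{\mathbf x}_\omega$ be the output of the decoder when its input is formed from this value and from the actual $\boldsymbol\tau$, $\mathbf b$, $\mathbf c_i$ and $\mathbf u_i$, with $\mathbf h$ computed from $\omega$. Then $\hat{\mathbf x}_\omega$ is a function of
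$$\mathbf f=|\mathcal S|\boldsymbol\tau+\mathbf b$$
and of variables independent of $(\boldsymbol\tau,\mathbf b)$.

Call a signal coordinate $\ell$ *hidden* if $|f_\ell|\le Y-N\eta$. Coordinates are hidden independently, each with probability at least $1-N/\Lambda\ge3/4$. Given $\mathbf f$ and the independent variables, the signs of $\boldsymbol\tau$ on the hidden coordinates are independent and uniform. Each hidden coordinate is therefore estimated with error at least $\eta$ with probability at least $1/2$, independently of the others.

By Hoeffding's inequality, at least $d'/2$ coordinates are hidden and at least a quarter of them have error at least $\eta$, except with probability $2e^{-d/32}$. A union bound over $\omega$ costs $2e^{\Lambda^2-d/32}\le1/\Lambda$. Outside this event, $j\in\mathcal S$ implies $\|\hat{\mathbf x}^{\rm sig}-\boldsymbol\tau\|\ge\eta\sqrt d/4$.

Every point in the convex hull of the honest vectors has its signal block within $\Delta/4$ of $\boldsymbol\tau$. The distance from $\hat{\mathbf x}$ to the hull is then at least
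$$\frac{\Delta\sqrt d}{8\Lambda^{11}}-\frac\Delta4\ge\frac{\Delta\sqrt d}{\Lambda^{12}}.$$
By (12), this happens with probability at least $m/N-1/(8N)-3/\Lambda\ge m/(2N)$. Finally, the updates and $\mathbf z_j$ are independent of the honest dithers and of the server's coins, so some fixed choice of them attains this probability. ∎

Together, the two theorems determine the field size.

**Corollary 1.** *For each $\varepsilon\in(0,1)$ there is a constant $r_0$ with the following property. Let $1\le A\le(1-\varepsilon)N/2$, $r\ge r_0$ and $d\ge\Lambda^{25}$. Then the smallest prime that admits an $(A,\,6A/s,\,2^{-N})$-resilient scheme is*
$$p=\Theta\Big(\frac{\Delta^4}{Nr^2}\Big),$$
*with constants depending only on $\varepsilon$.*

*Proof.* We have $s\ge\varepsilon N$, and $\Delta^2\le\Delta^4/(Nr^2)$ because $\Delta^2\ge r^2d$. If $s\ge2$, apply part 2 of Theorem 1 with $K=\lceil12\cdot2^{8/\varepsilon}\rceil$. If $s=1$, then $N\le1/\varepsilon$, and part 1 applies with $K=\lceil45\varepsilon^{-2}2^{1/\varepsilon}\rceil$. Let $r_0$ be the larger of these two values. Bertrand's postulate supplies a prime of the stated order.

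Conversely, suppose that (10) holds. Apply Theorem 2, choose $\mathcal H$ not containing $j$, and fix the dithers outside $\mathcal H$ by averaging. With probability at least $1/(2N)>2^{-N}$, the squared error is at least $\Lambda\Delta^2>(6A/s)\sigma_{\mathcal H}^2$. ∎

### C. Complexity Analysis

DIRA uses the secure computation layer as BREA does, for one set of pairwise distances and one sum. That sum contains at least $N-2A$ honest vectors. Each user performs $d$ extra additions. Rule I takes $O(N^2\log N)$ operations, and decoding by trial of denominators takes $O(Kd)$ field operations. Rule II examines $\binom NA$ sets.

As a numerical illustration, take $N=40$, $A=9$, $r=K=32$, $\Delta=2^{24}$ and $d\le10^{10}$. By Vandermonde's identity, the bound (8) is at most $\binom{40}9(3/32)^{23}<2^{-50}$. Rule I achieves this failure probability for every prime $p\ge2^{113}$. Commitments based on discrete logarithms already need $p\approx2^{256}$ for 128-bit security, so in such protocols the field does not have to grow.

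## VII. Conclusion

Pairwise distances modulo a prime can replace range proofs in Byzantine-resilient secure aggregation, provided that the honest users add a secret dither and the server decodes fractions. In high dimension, the necessary and sufficient field size is of order $\Delta^4/(Nr^2)$, and without a dither no prime field is large enough. It remains open whether a polynomial-time selection rule attains this threshold, and how the threshold behaves when the dimension is comparable to the number of users.
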